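# A Strongly Sub-Feasible Generalized Projection Method with Weak Second-Order Limits from Almost Every Start under Constant Rank and Mangasarian–Fromovitz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic first-order method of strongly sub-feasible directions for problems with equality and inequality constraints. Its search direction is one explicit generalized projection formula. Suppose that the data are $C^1$, the iterates are bounded, and an extended Mangasarian–Fromovitz condition holds at their accumulation points. Then the iterates enter the relaxed feasible set after finitely many steps, and all accumulation points are KKT points. If, in addition, one accumulation point is isolated or the data are analytic or semialgebraic, the whole sequence converges. The main result concerns $C^2$ data. For all but countably many initial step sizes and almost every start, any limit satisfying the Mangasarian–Fromovitz and constant rank conditions has a Lagrangian Hessian that is positive semidefinite on the subspace tangent to the active constraints. Neither linear independence nor strict complementarity is required.

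**Key words:** *generalized projection; strongly sub-feasible directions; constant rank; saddle avoidance; strong convergence*

**Mathematics Subject Classification:** *90C30, 65K10*

## 1 Introduction

This paper is concerned with the problem

$$\min\ f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\ j\in L_1;\qquad f_j(x)=0,\ j\in L_2, \tag{1.1}$$

where $L=L_1\cup L_2=\{1,\dots,m\}$, $m\ge1$, and all $f_j:R^n\to R$ are of class $C^1$. We write $g_j=\nabla f_j$ and

$$\psi(x)=\max\{0,\ f_j(x),\ j\in L\},\qquad J(x)=L_2\cup\{j\in L_1: f_j(x)=0\ \text{or}\ f_j(x)=\psi(x)\}.$$

Mayne and Polak [16] handle the equalities through the relaxed problem

$$\min\ F(x;c)=f_0(x)-c\sum_{j\in L_2}f_j(x)\quad\text{s.t.}\quad f_j(x)\le0,\ j\in L, \tag{1.2}$$

whose feasible set is denoted by $X^+$.

Jian, Guo and Yang [12] combined (1.2) with generalized projection. Their method is strongly sub-feasible: it may start anywhere, and a constraint of (1.2), once satisfied, stays satisfied. They assume bounded iterates and linear independence of $\{g_j(x):j\in J(x)\}$ at every $x$, and prove that all accumulation points are KKT points. With an isolated accumulation point and twice differentiable constraints, they also obtain convergence of the whole sequence and finite entry into $X^+$.

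Stronger first-order results are now known for other methods. Bolte and Pauwels [6] prove whole-sequence convergence on qualified semialgebraic programs, and Li and Milz [15] bound a Fritz John residual from infeasible starts. Both solve convex subproblems. Jiang et al. [13] obtain optimal complexity using only linear solves, under linear independence.

A KKT point may still be a saddle. Without constraints, gradient descent avoids strict saddles from almost every start [14, 19], also with a nonincreasing backtracking step [17]. With constraints, avoidance is known for multiplicative weights on simplices [20]. It is also known for proximal methods at saddles with an active manifold [7], a requirement of strict complementarity type. Projected gradient descent can converge to a degenerate saddle from a set of positive measure [18]. Methods that use Hessians reach weak second-order points under Mangasarian–Fromovitz and weak constant rank conditions [2]. We know of no published avoidance theorem for a deterministic first-order method that allows both dependent active gradients and failure of strict complementarity.

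We prove such a theorem for a new method of the type in [12]. The conditions MF (Mangasarian–Fromovitz) and CR (constant rank) used below are defined in Section 2. Both follow from the independence assumption of [12]. The method has these properties:

- It starts anywhere, is strongly sub-feasible, and needs one matrix factorization per iteration.
- For $C^1$ data, bounded iterates and MF at the accumulation points give finite entry into $X^+$ and KKT accumulation points (Theorem 3.4).
- Under the same assumptions, an isolated accumulation point or definable data give convergence of the whole sequence (Theorem 4.1).
- For $C^2$ data, all but countably many initial step sizes and almost every start, a limit satisfying MF and CR satisfies the weak second-order necessary condition (Theorem 5.4).
- Under linear independence, one vanishing multiplier, a positive definite reduced Hessian and a scaling exponent $p<3/2$, a limit satisfies the second-order condition on the whole critical cone (Theorem 5.5). In particular, the method then never converges to the saddle of [18].

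These results concern the new method, not Algorithm A of [12]. In its infeasible phase the objective is not used, and an upper bound on $\psi$ decreases, rather than $\psi$ itself. We claim no convergence rate and report no computations.

Several ingredients are borrowed. The projection matrices are those of [12]; at interior points they give affine scaling [8] with a power weight, as in [23]. The inward deflection goes back to Herskovits [10], and the penalty test is modeled on [22]. Interior gradient methods can stall near non-KKT boundary points (see [9]). The main new steps are an estimate that prevents this (Lemma 3.1) and the control of the iteration near dependent constraints, where it need not be differentiable (Lemmas 5.1–5.3).

## 2 Description of Algorithm

We use two conditions at a point $x$. The second is due to Janin [11].

**Condition MF.** *If $\sum_{j\in J(x)}\mu_jg_j(x)=0$ and $\mu_j\ge0$ for $j\in J(x)\cap L_1$, then $\mu=0$.*

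**Condition CR.** *For every $\Lambda\subseteq J(x)$, the family $\{g_j:j\in\Lambda\}$ has constant rank near $x$.*

At a feasible point of (1.1), MF is the usual Mangasarian–Fromovitz condition. Throughout, $E$ is an identity matrix, $\varpi=(1,\dots,1)^T\in R^m$, and $C,\kappa$ are positive constants that may change from line to line.

Each iteration takes one step on a *working problem* with $C^1$ data,

$$\min\ F(y)\quad\text{s.t.}\quad G_j(y)\le0,\ j\in L. \tag{2.1}$$

Fix a rational number $p\in(1,2)$. On $\Omega=\{y:G_j(y)<0,\ j\in L\}$ define the following functions of $y$:

$$\begin{aligned}
&s_j=-G_j,\quad \sigma=\min_j s_j,\quad D=\operatorname{diag}(s_j^p),\quad A=(\nabla G_j,\ j\in L),\\
&N=A^TA+D,\quad Q=N^{-1}A^T,\quad P=E-AQ,\\
&\pi=-Q\nabla F,\quad r=P\nabla F=\nabla F+A\pi,\quad \rho=\nabla F^TP\nabla F,\quad e=Q^T\varpi .
\end{aligned} \tag{2.2}$$

The matrix $N$ is positive definite because $D$ is. The search direction is

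$$d=-P\nabla F-\theta Q^T\varpi,\qquad \theta=\frac{\rho}{\sqrt{1+4(\nabla F^Te)^2+\rho\|e\|^2}}. \tag{2.3}$$

We also put

$$z=\pi+\theta N^{-1}\varpi,\qquad \chi=\theta/\sigma^p,\qquad q(y;u)=\|\nabla F+Au\|^2+u^TDu .$$

**Lemma 2.1.** *The following hold on $\Omega$.*

(i) *$A^TP=DQ$, $P=(E+AD^{-1}A^T)^{-1}$, and $v^TPv=\|Pv\|^2+(Qv)^TDQv$ for all $v$.*

(ii) *$\rho=\|r\|^2+\pi^TD\pi=\min_u q(y;u)\le\|\nabla F\|^2$, and $\rho=0$ only if $\nabla F=0$.*

(iii) *$d=-(\nabla F+Az)$, $\ \nabla F^Td\le-\rho/2$, $\ \|d\|\le2\sqrt\rho$, and $A^Td=Dz-\theta\varpi$.*

(iv) *$\sqrt{\rho/\sigma^p}+\|z\|\le6\sqrt m\,(1+\chi)$.*

*Proof.* We have $A^TP=A^T-(N-D)Q=DQ$, and hence $(E+AD^{-1}A^T)P=P+AQ=E$. Writing $v=Pv+AQv$ gives the last identity in (i). Part (ii) follows because $P$ is positive definite and $\pi$ minimizes $q(y;\cdot)$.

Part (iii) follows from $\theta|\nabla F^Te|\le\rho/2$, $\ \theta\|e\|\le\sqrt\rho$, $\ A^Tr=-D\pi$ and $A^Te=\varpi-DN^{-1}\varpi$.

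For (iv), let $\omega=\sqrt{\rho/\sigma^p}$. Then

$$\|\pi\|\le\omega,\qquad |\nabla F^Te|=|\varpi^T\pi|\le\sqrt m\,\omega,\qquad \|e\|^2\le\varpi^TN^{-1}\varpi\le m/\sigma^p.$$

Thus $\chi\ge\omega^2/\sqrt{1+5m\omega^2}$, which gives $\omega\le1+\sqrt{6m}\,\chi$. Finally, $\|z\|\le\omega+\sqrt m\,\chi$. □

Let $\varphi(t)=t^{1-p}/(p-1)$ for $t>0$. We call a step $\lambda$ *acceptable* at $y\in\Omega$ if $y+\lambda d\in\Omega$ and

$$F(y+\lambda d)\le F(y)-\alpha\lambda\rho, \tag{2.4}$$

$$\varphi(s_j(y+\lambda d))\le\varphi(s_j(y))+\lambda\Big(z_j-\frac{\theta}{2s_j^p}\Big),\qquad j\in L. \tag{2.5}$$

**Algorithm B.** Parameters: $p$ as above, $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\lambda_{-1}\in(0,1]$, $c_0>0$. Start: $x^0\in R^n$ and $t_0>\psi(x^0)$. Set $u^0=0\in R^m$ and $k=0$.

*Step 1 (Working problem).* Let $I_k=\{j\in L:f_j(x^k)\ge0\}$.

- If $I_k\ne\emptyset$, take $y=(x,t)$, $y^k=(x^k,t_k)$ and $F(y)=t$, with $G_j=f_j-t$ for $j\in I_k$ and $G_j=f_j$ otherwise.
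- If $I_k=\emptyset$, take problem (1.2) with $c=c_k$, and $y^k=x^k$.

*Step 2 (Direction).* Compute $d^k=d(y^k)$ from (2.3).

*Step 3 (Line search).* Let $\lambda_k$ be the first acceptable number among $\lambda_{k-1},\beta\lambda_{k-1},\beta^2\lambda_{k-1},\dots$. The point $y^k+\lambda_kd^k$ defines $x^{k+1}$, and also $t_{k+1}$ if $I_k\neq\emptyset$.

*Step 4 (Update).* If $I_k\ne\emptyset$, leave $u$ and $c$ unchanged. Otherwise let $q_k=q(x^k;\cdot)$ and, componentwise,

$$u^{k+1}=\max\Big\{0,\ u^k-\frac{\nabla q_k(u^k)}{2\operatorname{tr}N(x^k)}\Big\}. \tag{2.6}$$

In this case set $c_{k+1}=2c_k$ if

$$q_k(u^k)\le1\quad\text{and}\quad u^k_j\le1\ \text{for some }j\in L_2, \tag{2.7}$$

and $c_{k+1}=c_k$ if not. Increase $k$ by one and return to Step 1.

**Lemma 2.2.** *If $\nabla F(y)=0$, every step is acceptable at $y$. On a compact subset of $\Omega$ where $\nabla F\neq0$, all steps below a common positive threshold are acceptable.*

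*Proof.* In the first case $d$, $z$, $\rho$ and $\theta$ vanish. In the second, Lemma 2.1(iii) shows that the left side of (2.4) has derivative at most $-\rho/2$ at $\lambda=0$. The left side of (2.5) has derivative $z_j-\theta/s_j^p$. These lie below the slopes of the right sides by at least $(\frac12-\alpha)\rho$ and $\theta/(2s_j^p)$. Both margins have positive minima on the compact set, and the Taylor remainders are uniformly $o(\lambda)$. □

**Remark 1.** By induction, the algorithm is well defined without any constraint qualification, and $I_{k+1}\subseteq I_k$. While $I_k\ne\emptyset$, the numbers $t_k$ decrease and $\psi(x^k)<t_k\le t_0$. We always regard the sequence as infinite; it may become constant.

## 3 Global Convergence

The first two lemmas concern a fixed working problem (2.1).

**Lemma 3.1.** *Let $y^*$ be a boundary point of $\Omega$ and $J=\{j:G_j(y^*)=0\}$. Suppose that a vector $h$ satisfies $a_j:=-\nabla G_j(y^*)^Th>0$ for $j\in J$. Put $a=\min_{j\in J}a_j$ and*

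$$\Phi(y)=\sum_{j\in J}a_j\varphi(s_j(y)).$$

*For each $\varepsilon>0$, every acceptable step at a point $y\in\Omega$ close enough to $y^*$ satisfies*

$$\Phi(y+\lambda d)\le\Phi(y)+\lambda\big(\nabla F(y^*)^Th+\varepsilon-a\chi/4\big). \tag{3.1}$$

*Moreover, $\kappa\sigma^{1-p}\le\Phi\le C\sigma^{1-p}$ near $y^*$.*

*Proof.* Near $y^*$ the smallest slack has its index in $J$. This gives the last assertion. Together with (2.5), it also gives

$$\Phi(y+\lambda d)-\Phi(y)\le\lambda\Big(\sum_{j\in J}a_jz_j-a\chi/2\Big).$$

Multiplying $d=-(\nabla F+Az)$ by $h^T$, we find

$$\sum_{j\in J}a_jz_j=\nabla F(y)^Th+d^Th+\sum_{j\notin J}z_j\nabla G_j(y)^Th+\sum_{j\in J}z_j\big(\nabla G_j(y)-\nabla G_j(y^*)\big)^Th .$$

For $j\notin J$ we have $z_j=(\nabla G_j^Td+\theta)/s_j^p=O(\sqrt\rho)$. So the second and third terms are $O(\sqrt\rho)$, which is $O(\sigma^{p/2})(1+\chi)$ by Lemma 2.1(iv). By the same lemma, the fourth term is $o(1)(1+\chi)$ as $y\to y^*$. Hence

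$$\sum_{j\in J}a_jz_j=\nabla F(y^*)^Th+o(1)(1+\chi),$$

and (3.1) follows. □

**Lemma 3.2.** *Suppose that the working problem is the same for all large $k$ and that $\{y^k\}$ has an accumulation point. Then $\ell_k:=\|y^{k+1}-y^k\|\to0$, and every accumulation point is a Fritz John point of (2.1).*

*Proof.* The values $F(y^k)$ are eventually nonincreasing and have a finite limit. Thus $\sum\lambda_k\rho_k<\infty$, and $\ell_k^2\le4\lambda_k\rho_k\to0$. Let $y^*$ be an accumulation point.

(1) Suppose that $y^*\in\Omega$ and $\nabla F(y^*)\ne0$. Take a closed ball $U\subset\Omega$ centered at $y^*$ on which $\nabla F\ne0$. Since $\rho\ge\kappa$ on $U$, the sums of $\lambda_k$ and of $\ell_k$ over $\{k:y^k\in U\}$ are finite. As $y^*$ is an accumulation point, the sequence eventually stays in $U$. Lemma 2.2 then bounds $\lambda_k$ away from zero, a contradiction.

(2) Suppose that $y^*\notin\Omega$ is not a Fritz John point. Gordan's theorem gives $h$ as in Lemma 3.1 with $\nabla F(y^*)^Th<0$. Take a small closed ball $U$ of radius $\delta$ centered at $y^*$, on which $\nabla F\neq0$. For $y^k\in U$, Lemmas 3.1 and 2.1 give

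$$\Phi(y^k)-\Phi(y^{k+1})\ge\kappa\lambda_k(1+\chi_k)\ge\kappa\sigma_k^{-p/2}\ell_k\ge\kappa\Phi(y^k)^{1+\gamma}\ell_k,\qquad \gamma=\frac{2-p}{2(p-1)}>0.$$

Put $R_k=\Phi(y^k)^{-\gamma}$. By convexity of $t^{-\gamma}$, there is $\kappa_0>0$ such that

$$R_{k+1}\ge R_k+\kappa_0\ell_k\qquad\text{whenever } y^k\in U. \tag{3.2}$$

By (1), no accumulation point lies in $U\cap\Omega$. Therefore $\sigma_k\to0$ and $R_k\to0$ along the indices with $y^k\in U$.

Choose $k_0$ with $\|y^{k_0}-y^*\|\le\delta/4$, so large that for $k\ge k_0$ we have $\ell_k\le\delta/4$, and $R_k<\kappa_0\delta/2$ whenever $y^k\in U$. If the sequence later left $U$, it would travel at least $\delta/2$ to reach the last iterate before its first exit. By (3.2), that iterate would have $R_k\ge\kappa_0\delta/2$, which is impossible. So the sequence stays in $U$. Then $R_k$ is positive and nondecreasing, contradicting $R_k\to0$. □

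We now return to problem (1.1).

**Assumption B1.** *MF holds at every accumulation point of $\{x^k\}$.*

**Assumption B2.** *The sequence $\{x^k\}$ is bounded.*

**Lemma 3.3.** *Under B1 and B2, $I_k=\emptyset$ and $c_k$ is constant for all large $k$.*

*Proof.* If $I_k$ is never empty, it is eventually a fixed set $I$. By Remark 1, $\{y^k\}$ has an accumulation point $(x^*,t^*)$ with $t^*\ge\psi(x^*)$. Lemma 3.2 gives a nonzero $(\mu_0,\mu)\ge0$ with

$$\mu_0=\sum_{j\in I}\mu_j,\qquad \sum_{j\in L}\mu_jg_j(x^*)=0,\qquad \mu_jG_j(x^*,t^*)=0.$$

Thus $\mu\ne0$. If $\mu_j>0$, then $f_j(x^*)=0$ or $f_j(x^*)=t^*=\psi(x^*)$. This contradicts MF.

Next suppose that (2.7) holds for infinitely many $k$. For these $k$, put $\mu_j^k=u_j^k$ on $L_1$ and $\mu_j^k=u_j^k-c_k$ on $L_2$. Since $c_k\to\infty$, (2.7) gives

$$\|\mu^k\|\to\infty,\qquad \Big\|g_0(x^k)+\sum_{j\in L}\mu^k_jg_j(x^k)\Big\|\le1,\qquad s_j(x^k)^p(\mu_j^k)^2\le1\quad(j\in L_1).$$

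An accumulation point of $(x^k,\mu^k/\|\mu^k\|)$ again contradicts MF. □

**Theorem 3.4.** *Suppose that B1 and B2 hold. Then $f_j(x^k)<0$ for all $j\in L$ and all large $k$, and $c_k$ is eventually a constant $c$. Every accumulation point of $\{x^k\}$ is a KKT point of (1.1). It is also a KKT point of (1.2), with a multiplier whose components in $L_2$ are at least one.*

*Proof.* The first assertions are Lemma 3.3. By Lemma 3.2 and MF, every accumulation point is a KKT point of (1.2). We claim that $v_k:=q_k(u^k)\to0$.

By MF and compactness, $u^TN(x^k)u\ge\kappa\|u\|^2$ for all $u\ge0$ and all large $k$. Consequently,

$$\|u\|^2\le C(1+q_k(u))\qquad(u\ge0). \tag{3.3}$$

Let $\bar u^k$ minimize $q_k$ over $u\ge0$. Along any convergent subsequence of $\{x^k\}$, we can test $q_k$ with a multiplier at the limit. Hence $q_k(\bar u^k)\to0$, and $\{\bar u^k\}$ is bounded.

By (2.6), $u^{k+1}$ minimizes over $u\ge0$ the majorant

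$$q_k(u^k)+\nabla q_k(u^k)^T(u-u^k)+\operatorname{tr}N(x^k)\,\|u-u^k\|^2$$

of $q_k$. Fix $\tau\in(0,1)$ and test it with $(1-\tau)u^k+\tau\bar u^k$. Convexity and (3.3) give

$$q_k(u^{k+1})\le(1-\tau)v_k+C\tau^2(1+v_k)+o(1),$$

with $C$ independent of $\tau$. Since $x^{k+1}-x^k\to0$, (3.3) also gives $|q_{k+1}(u)-q_k(u)|\le o(1)(1+q_k(u))$ uniformly for $u\ge0$. Therefore

$$v_{k+1}\le(1-\tau+C\tau^2+o(1))v_k+C\tau^2+o(1).$$

For small $\tau$ this implies $\limsup v_k\le2C\tau$, which proves the claim.

By (3.3), $\{u^k\}$ is bounded. Since (2.7) eventually fails, $u_j^k>1$ for all $j\in L_2$ and all large $k$. So every accumulation point $(x^*,u^*)$ of $(x^k,u^k)$ is a KKT pair of (1.2) with $u_j^*\ge1$ on $L_2$. Complementarity gives $f_j(x^*)=0$ on $L_2$. Subtracting $c$ from these components of $u^*$ gives a multiplier for (1.1). □

## 4 Strong Convergence

Isolation of an accumulation point can be replaced by a condition on the data.

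**Assumption B3.** *The sequence $\{x^k\}$ has an accumulation point $x^*$ such that either* (a) *$x^*$ is isolated among the accumulation points, or* (b) *the restrictions of $f_0,\dots,f_m$ to a closed ball centered at $x^*$ are definable in one o-minimal structure.*

Real analytic data and semialgebraic data satisfy (b).

We use the Kurdyka–Łojasiewicz inequality in the following form [5; 3, Section 4]. Let $\Psi$ be proper, lower semicontinuous and definable, with limiting subdifferential $\partial\Psi(w^*)\ne\emptyset$. Then there are $\varepsilon>0$ and a continuous concave function $\vartheta$ on $[0,\varepsilon)$, with $\vartheta(0)=0$ and with a continuous positive derivative on $(0,\varepsilon)$, such that

$$\vartheta'(\Psi(w)-\Psi(w^*))\operatorname{dist}(0,\partial\Psi(w))\ge1$$

for all $w$ near $w^*$ with $0<\Psi(w)-\Psi(w^*)<\varepsilon$. The passage from this inequality to finite length follows [1].

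**Theorem 4.1.** *Suppose that B3 holds, and that either $L_2=\emptyset$ or B1 and B2 hold. Then $x^k\to x^*$. In case* (b), *also $\sum_k\|x^{k+1}-x^k\|<\infty$.*

*Proof.* Under either hypothesis the working problem is eventually fixed. Let $y^*$ be the accumulation point of $\{y^k\}$ corresponding to $x^*$; recall that $t_k$, if present, converges. By Lemma 3.2, $\ell_k\to0$.

In case (a), a nonconvergent sequence would visit every sufficiently small annulus around $x^*$ infinitely often. This contradicts isolation.

In case (b), let $\nu=2/(2-p)$, a rational number. Define $\Psi(y,\eta)=F(y)$ if $y$ lies in a fixed small closed ball around $y^*$, $\eta\ge0$, and $G_j(y)+\eta_j^\nu=0$ for all $j$. Put $\Psi=+\infty$ elsewhere. This function is lower semicontinuous and definable, and $(\nabla F(y),0)$ is a subgradient at each point of its domain.

Let $y\in\Omega$ be near $y^*$ and $\eta_j=s_j^{1/\nu}$. The $C^1$ function $F+\sum_j\pi_j(G_j+\eta_j^\nu)$, with $\pi=\pi(y)$ frozen, agrees with $\Psi$ on the domain of $\Psi$. Its gradient $\big(r,(\nu s_j^{p/2}\pi_j)_j\big)$ is therefore a subgradient of $\Psi$, of norm at most $\nu\sqrt\rho$.

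Put $\mathcal E_k=F(y^k)-F(y^*)$, which eventually decreases to zero. If $\mathcal E_k=0$ for some large $k$, then (2.4) gives $\rho_k=0$ and the sequence becomes constant. Otherwise, for large $k$ with $y^k$ near $y^*$,

$$\nu\,\vartheta'(\mathcal E_k)\sqrt{\rho_k}\ge1,\qquad \mathcal E_k-\mathcal E_{k+1}\ge\tfrac\alpha2\sqrt{\rho_k}\,\ell_k .$$

Concavity yields $\ell_k\le(2\nu/\alpha)\big(\vartheta(\mathcal E_k)-\vartheta(\mathcal E_{k+1})\big)$. Start at an index where $\|y^k-y^*\|+(2\nu/\alpha)\vartheta(\mathcal E_k)$ is small. By induction, all later iterates remain in the region where this estimate holds. Summation gives finite length and convergence to $y^*$. □

## 5 Second-Order Convergence

In this section all $f_j$ are of class $C^2$. The three lemmas concern problem (1.2) with a fixed $c$. In them, $x^*$ is a KKT point of (1.2) with multiplier $\pi^*$; it is feasible for (1.1) and satisfies MF and CR. Put $J=J(x^*)$ and

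$$S=\{v:g_j(x^*)^Tv=0,\ j\in J\},\qquad H(u)=\nabla^2F(x^*;c)+\sum_{j\in L}u_j\nabla^2f_j(x^*),$$

$$W(x)=E+\sum_{j\notin J}s_j(x)^{-p}g_j(x)g_j(x)^T,\qquad W_*=W(x^*).$$

Let the columns of $Z$ be a basis of $S$ with $Z^TW_*Z=E$, and let $K=Z^TH(\pi^*)Z$. If $S=\{0\}$, terms containing $Z$ are zero. We write $A_\Lambda$ for the columns of $A$ indexed by $\Lambda$.

The following consequence of constant rank is standard:

$$A_J(x^*)\eta=0\quad\Longrightarrow\quad Z^T\Big(\sum_{j\in J}\eta_j\nabla^2f_j(x^*)\Big)Z=0. \tag{5.1}$$

Indeed, for $v,v'\in S$, CR provides $v(t)\in\ker A_J(x^*+tv')^T$ with $v(t)\to v$. Divide $v(t)^TA_J(x^*+tv')\eta=0$ by $t$ and let $t\to0$.

For a constant matrix $A$, the boundedness of $Q$ below is classical [21], as is the determinant argument [4].

**Lemma 5.1.** *As $x,\tilde x\to x^*$ in $\Omega$, with $\delta=\tilde x-x$:*

(i) *$Q(x)=O(1)$ and $Q(\tilde x)-Q(x)=O(\|\delta\|/\sigma(x))$;*

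(ii) *$\rho(x)\to0$, $\ P(x)\to ZZ^T$ and $Z^TH(\pi(x))Z\to K$;*

(iii) *$\rho(\tilde x)-\rho(x)=o(\|\delta\|)$ and $r(\tilde x)-r(x)=ZZ^TH(\pi(\tilde x))\delta+o(\|\delta\|)$.*

*Proof.* (i) Put $\tau_j=s_j^{-p}$ and $\tau_\Lambda=\prod_{j\in\Lambda}\tau_j$. For a fixed $v$, Lemma 2.1(i) shows that $h=Q^Tv$ solves

$$\Big(W+\sum_{j\in J}\tau_jg_jg_j^T\Big)h=\sum_{j\in L}\tau_jv_jg_j .$$

By Cramer's rule, each component of $h$ is a quotient of determinants of the form

$$\det\Big(M+\sum_{j\in J}\tau_jg_jb_j^T\Big)=\det\begin{pmatrix}M&(-\tau_jg_j)_{j\in J}\\ (b_j)_{j\in J}^T&E\end{pmatrix},$$

where $M$ and $b_j$ are $C^1$ near $x^*$. By multilinearity in the last $|J|$ columns, this determinant equals $\sum_{\Lambda\subseteq J}\tau_\Lambda n_\Lambda(x)$. Each coefficient $n_\Lambda$ is $C^1$ and vanishes when the columns of $A_\Lambda(x)$ are dependent. For the denominator, the coefficients are

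$$\Delta_\Lambda=\det W\,\det(A_\Lambda^TW^{-1}A_\Lambda).$$

By CR, only sets $\Lambda$ that are independent at $x^*$ contribute, the empty set included. For these sets $\Delta_\Lambda\ge\kappa$ near $x^*$. Thus each entry of $Q$ is an average of $C^1$ functions $n_\Lambda/\Delta_\Lambda$ with positive weights $\tau_\Lambda\Delta_\Lambda$. In particular, it is bounded.

If $\|\delta\|\le\kappa\sigma(x)$ with $\kappa$ small, each weight changes between $x$ and $\tilde x$ by a factor $1+O(\|\delta\|/\sigma(x))$. This proves the second estimate in that case. Otherwise it follows from boundedness.

(ii) We have $\rho(x)\le q(x;\pi^*)\to0$. Hence $r\to0$, and $\pi_j=O(\sqrt\rho)\to0$ for $j\notin J$. By (i), $\pi$ is bounded. Every limit point $\bar\pi$ of $\pi$ is thus supported on $J$ and satisfies $A(x^*)(\bar\pi-\pi^*)=0$. Now (5.1) gives $Z^TH(\pi)Z\to K$.

Let $Q_J$ consist of the rows of $Q$ indexed by $J$. Lemma 2.1(i) gives $A_J^TP\to0$ and $WP+A_JQ_J=E$. So every limit point $\bar P$ of $P$ has range in $S$ and satisfies $Z^TW_*\bar P=Z^T$. Hence $\bar P=ZZ^T$.

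(iii) A tilde denotes evaluation at $\tilde x$. Since $p>1$, we have $\tilde s_j^p-s_j^p=o(\|\delta\|)$ for $j\in J$. For $j\notin J$ this difference is $O(\|\delta\|)$, while $\pi_j,\tilde\pi_j\to0$. Consequently,

$$\rho(\tilde x)\le q(\tilde x;\pi(x))=\rho(x)+o(\|\delta\|),$$

and the first estimate follows by symmetry.

Let $\Delta=\nabla F(\tilde x)-\nabla F(x)+(\tilde A-A)\tilde\pi$, so that $\tilde r=\nabla F(x)+A\tilde\pi+\Delta$. Apply $E=P+Q^TA^T$ to $\tilde r$, and use $PA=Q^TD$ and $\tilde A^T\tilde r=-\tilde D\tilde\pi$. This gives

$$\tilde r-r=P\Delta+Q^T\big[(A-\tilde A)^T\tilde r+(D-\tilde D)\tilde\pi\big].$$

The bracket is $o(\|\delta\|)$, and $\Delta=H(\tilde\pi)\delta+o(\|\delta\|)$. Parts (i) and (ii) complete the proof. □

The vector $e=Q^T\varpi$ may vary at the rate $1/\sigma$, and in (2.3) it has a coefficient of order $\rho$. The next lemma shows that the product is negligible along convergent sequences.

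**Lemma 5.2.** *Suppose that Algorithm B eventually works on (1.2) with this $c$, and that $x^k\to x^*$. Then $\lambda_k$ is eventually constant and $\rho_k/\sigma_k\to0$.*

*Proof.* We may assume $\rho_k>0$ for all large $k$, since otherwise the sequence becomes constant. By Lemma 5.1(i), $\pi$ and $e$ are bounded near $x^*$, and so $\kappa\rho\le\theta\le\rho$.

(1) *If $\rho_k/\sigma_k$ is bounded, then $\lambda_k$ is eventually constant.* For $x\in\Omega$ near $x^*$ and $\lambda\le1$, let $w_j=s_j(x+\lambda d)-s_j(x)$. Taylor's formula and $A^Td=Dz-\theta\varpi=D\pi-\theta A^Te$ give

$$w_j=\lambda(\theta-s_j^pz_j)+O(\lambda^2\rho),\qquad |w_j|\le C\lambda(s_j^p|\pi_j|+\rho). \tag{5.2}$$

If $\rho/\sigma$ is bounded, it follows that $|w_j|\le C\lambda s_j$ and $w_j^2/s_j\le C\lambda^2\rho$. For $\lambda$ below a fixed threshold, we then have $|w_j|\le s_j/2$ and

$$\varphi(s_j+w_j)-\varphi(s_j)\le-\frac{w_j}{s_j^p}+\frac{Cw_j^2}{s_j^{p+1}}\le\lambda\Big(z_j-\frac{\theta}{s_j^p}\Big)+\frac{C\lambda^2\rho}{s_j^p}.$$

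Also $F(x+\lambda d)\le F(x)-\lambda\rho/2+C\lambda^2\rho$. So all steps below a fixed threshold are acceptable, and the step is reduced only finitely often.

This proves the lemma when $J=\emptyset$. Assume from now on that $J\ne\emptyset$.

(2) *The smallest slack is replenished.* MF gives a vector $h$ as in Lemma 3.1. Put $\Gamma_k=\Phi(x^k)^{-1/(p-1)}$, so that $\kappa\sigma_k\le\Gamma_k\le C\sigma_k$. By convexity and (3.1),

$$\Gamma_{k+1}\ge\Gamma_k+\frac{\lambda_k\Gamma_k^p}{p-1}\Big(\frac{a\chi_k}4-C\Big)\ge(1-o(1)\lambda_k)\Gamma_k+\kappa\lambda_k\rho_k. \tag{5.3}$$

(3) *The change of $\rho_k$.* Put $\xi_k=Z^TW_*r_k$. Since $A^Tr=-D\pi$ and $|s_j^p\pi_j|\le s_j^{p/2}\sqrt\rho$, we have $A_J(x^*)^Tr_k=o(\sqrt{\rho_k})$. The matrix $ZZ^TW_*$ is a projection onto $S$, so

$$r_k=Z\xi_k+o(\sqrt{\rho_k}),\qquad x^{k+1}-x^k=-\lambda_k\big(Z\xi_k+o(\sqrt{\rho_k})\big). \tag{5.4}$$

Lemma 5.1 now gives

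$$\xi_{k+1}=(E-\lambda_kK)\xi_k+\lambda_k\,o(\sqrt{\rho_k}). \tag{5.5}$$

Write $x=x^k$, $\tilde x=x^{k+1}$ and $\lambda=\lambda_k$, and put

$$\Delta=\nabla F(\tilde x)-\nabla F(x)+(\tilde A-A)\pi=-\lambda H(\pi)Z\xi_k+\lambda\,o(\sqrt\rho),\qquad u=\pi-Q\Delta .$$

Then $\nabla F(\tilde x)+\tilde Au=r+P\Delta+O(\lambda^2\rho)$.

We also have $u^T(\tilde D-D)u=\lambda\,o(\rho)$. For $j\in J$, this follows from $u_j^2\le C(\pi_j^2+\rho)$, from $s_j^p\pi_j^2\le\rho$, and from (5.2), which gives $|\tilde s_j^p-s_j^p|\le o(1)\lambda(s_j^p|\pi_j|+\rho)$. For $j\notin J$, it follows from $u_j^2=O(\rho)$ and $\tilde s_j^p-s_j^p=O(\lambda\sqrt\rho)$.

Lemma 2.1(i), applied to $v=\nabla F(x)+\Delta$, therefore yields

$$\rho_{k+1}\le q(\tilde x;u)=\rho+2r^T\Delta+\Delta^TP\Delta+\lambda\,o(\rho).$$

By (5.4) and Lemma 5.1(ii), this becomes

$$\rho_{k+1}\le\rho_k+\|(E-\lambda_kK)\xi_k\|^2-\|\xi_k\|^2+\lambda_k\,o(\rho_k). \tag{5.6}$$

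(4) *Exponential growth of $\rho_k$ is excluded.* The steps are either eventually constant or tend to zero. So there is $b>0$ such that each eigenvalue $\nu$ of $K$ satisfies either $(1-\lambda_k\nu)^2\ge1+b\lambda_k$ for all large $k$, or $(1-\lambda_k\nu)^2\le1$ for all large $k$.

Let $V_k$ be the squared norm of the component of $\xi_k$ in the eigenspaces of the first kind, and let $Y_k=\rho_k-V_k$. By (5.5) and (5.6), there are positive $\varepsilon_k\to0$ with

$$V_{k+1}\ge(1+b\lambda_k)V_k-\varepsilon_k\lambda_k\rho_k,\qquad Y_{k+1}\le Y_k+\varepsilon_k\lambda_k\rho_k .$$

Suppose that $V_k\ge Y_k$ for some sufficiently large $k$. Then $0<\rho_k\le2V_k$, and these inequalities give $V_{k+1}\ge\max\{V_k,Y_{k+1}\}$. By induction, $V_k$ would not tend to zero, although $r_k\to0$. Thus $V_k<Y_k$ for all large $k$, and hence

$$\rho_k/2\le Y_k\le\rho_k,\qquad Y_{k+1}\le(1+2\varepsilon_k\lambda_k)Y_k. \tag{5.7}$$

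(5) *Conclusion.* Let $R_k=\Gamma_k/Y_k$. By (5.3) and (5.7), there is $\kappa_1>0$ such that, for each $\varepsilon\in(0,1)$ and all large $k$,

$$R_{k+1}\ge(1-\varepsilon\lambda_k)R_k+\kappa_1\lambda_k\ge\min\{R_k,\ \kappa_1/\varepsilon\}.$$

So $R_k$ is bounded away from zero, and $\rho_k/\sigma_k$ is bounded. By (1), $\lambda_k$ is eventually constant. The first inequality then gives $\liminf R_k\ge\kappa_1/\varepsilon$. Since $\varepsilon$ is arbitrary, $\rho_k/\sigma_k\to0$. □

**Lemma 5.3.** *Fix $\lambda\in(0,1]$, let $T(x)=x+\lambda d(x)$, and suppose that $K$ has a negative eigenvalue. Then there are an open ball $U$ centered at $x^*$ and $\varepsilon>0$ such that the points whose entire $T$-orbit stays in*

$$U_\varepsilon=\{x\in U\cap\Omega:\rho(x)\le\varepsilon\sigma(x)\}$$

*form a Lebesgue null set.*

*Proof.* By (2.3), $\theta e=\rho\,\Xi$, where $\Xi$ is a smooth function of the bounded quantities $(e,\nabla F,\rho)$. For $x,\tilde x\in U_\varepsilon$ and $\delta=\tilde x-x$, Lemma 5.1 gives

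$$\tilde\theta\tilde e-\theta e=(\tilde\rho-\rho)\tilde\Xi+\rho(\tilde\Xi-\Xi)=o(\|\delta\|)+O(\varepsilon\|\delta\|).$$

Write $\delta=Z\xi+\zeta$ with $\xi=Z^TW_*\delta$. Let $(\xi_+,\zeta_+)$ be the same coordinates of $T(\tilde x)-T(x)$. Given $\eta>0$, Lemma 5.1 lets us choose $U$ and $\varepsilon$ so that

$$\|\xi_+-(E-\lambda K)\xi\|\le C\|\zeta\|+\eta\|\delta\|,\qquad \|\zeta_+-\zeta\|\le\eta\|\delta\|,$$

with $C$ independent of $\eta$.

Split $\xi=\xi'+\xi''$, where $\xi'$ lies in the eigenspaces of $E-\lambda K$ with eigenvalues of modulus greater than one, and $\xi''$ lies in the others. The first subspace is nonzero, and those moduli are at least $1+b$ for some $b>0$. For $M\ge1$ consider the cone

$$\|\xi'\|\ge\max\{\|\xi''\|,\ M\|\zeta\|\}.$$

In this cone $\|\delta\|\le C\|\xi'\|$. Choosing first $M$ large and then $\eta$ small, we obtain there

$$\|\xi'_+\|\ge(1+b/2)\|\xi'\|\ge\max\{\|\xi''_+\|,\ M\|\zeta_+\|\}.$$

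If two orbits stayed in $U_\varepsilon$ with a nonzero initial difference in the cone, their difference would grow without bound. Hence any two distinct points of the set in question satisfy $\|\xi'\|<\max\{\|\xi''\|,M\|\zeta\|\}$. The set is therefore a Lipschitz graph over a subset of a proper subspace, and it is null. □

We can now prove the main result. The passage from local to global uses the covering argument of [19] and the generic step size idea of [17].

**Theorem 5.4.** *Let $f_0,\dots,f_m$ be of class $C^2$, and fix $p,\alpha,\beta,c_0$. For all but countably many $\lambda_{-1}\in(0,1]$ there is a null set $\mathcal N\subset R^{n+1}$ with the following property. Suppose that $(x^0,t_0)\notin\mathcal N$ and that $x^k$ converges to a point $x^*$ satisfying MF and CR. Then $x^*$ is a KKT point of (1.1), and every KKT multiplier $\mu$ satisfies*

$$v^T\Big(\nabla^2f_0(x^*)+\sum_{j\in L}\mu_j\nabla^2f_j(x^*)\Big)v\ge0\quad\text{whenever } g_j(x^*)^Tv=0\ \text{for all } j\in J(x^*). \tag{5.8}$$

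*Proof.* A sequence converging to such a point satisfies B1 and B2, so Theorem 3.4 applies. The Lagrangians of (1.1) and (1.2) agree for corresponding multipliers. By (5.1), failure of (5.8) for some $\mu$ means exactly that $K$ has a negative eigenvalue.

(1) There are countably many possible working problems, and for each of them $d$ is $C^1$ on $\Omega$. Consider the relatively closed sets

$$\Sigma_\lambda=\{y\in\Omega:\det(E+\lambda d'(y))=0\},\qquad\lambda>0,$$

where $d'$ is the Jacobian. Each point lies in at most $n+1$ of them. So their measures inside any compact subset of $\Omega$ have a finite sum, and only countably many $\Sigma_\lambda$ have positive measure.

If $\Sigma_\lambda$ is null, the inverse function theorem shows that preimages of null sets under $y\mapsto y+\lambda d(y)$ are null. Discard the countably many $\lambda_{-1}$ for which some $\lambda_{-1}\beta^i$ is exceptional for some working problem.

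(2) Fix $c=2^ic_0$ and $\lambda=\lambda_{-1}\beta^l$. Consider all points $x^*$ as in Lemma 5.3 for this $c$. By Lindelöf's theorem, countably many of the corresponding balls $U$ cover them. Let $\mathcal N_0\subset R^n$ be the union of the associated null sets, over these balls and over all $i,l\ge0$.

Suppose that $x^k$ converges to a point that satisfies MF and CR but violates (5.8). By Theorem 3.4 and Lemma 5.2, a tail of the sequence is an orbit of one map $T$, and $\rho_k/\sigma_k\to0$. So a tail lies in one of the selected sets $U_\varepsilon$, and $x^k\in\mathcal N_0$ for some $k$.

(3) This $x^k$ is the image of $(x^0,t_0)$ under a finite composition of maps from (1) and the projection $(x,t)\mapsto x$. There are countably many such compositions, and the preimage of $\mathcal N_0$ under each is null. Let $\mathcal N$ be the union of these preimages. □

**Remark 2.** (i) If $f_j(x^0)<0$ for all $j$, the run does not use $t_0$. The exceptional starts of this kind therefore form a null subset of $R^n$.

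(ii) If some multiplier is positive on all active inequalities, then $S$ is the critical cone. If $K$ is also nonsingular, (5.8) makes $x^*$ a strict local minimizer.

In general the critical cone is larger than $S$. The next theorem covers it in the first degenerate case, with no exceptional starts or step sizes.

**Theorem 5.5.** *Let the data be $C^2$, let $p<3/2$, and suppose that $x^k\to x^*$ with $\{g_j(x^*):j\in J(x^*)\}$ linearly independent. Suppose that exactly one active inequality has a zero multiplier, and that the Hessian $H$ of the Lagrangian is positive definite on $S$. Then $H$ is positive semidefinite on the whole critical cone.*

*Proof.* Let $i$ be that inequality and $J_+=J\setminus\{i\}$. By Theorem 3.4, the unique multiplier $\pi^*$ of (1.2) is positive on $J_+$. The critical cone lies in

$$S_+=\{w:g_j(x^*)^Tw=0,\ j\in J_+\}=S\oplus Rv,$$

where we can choose $v$ with $Z^THv=0$. It suffices to exclude $v^THv<0$, so assume this inequality.

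Put $\delta=x^k-x^*$, $\ \omega=\rho_k^{1/p}$ and $\mathcal E_k=F(x^k;c)-F(x^*;c)$. The limit is a boundary point, so $\rho_k>0$ and $\mathcal E_k>0$ for large $k$. Since $\pi(x^k)\to\pi^*$, we have $s_j=O(\omega)$ for $j\in J_+$. Hence

$$\mathcal E_k=\tfrac12\delta^TH\delta+O(\omega)+o(\|\delta\|^2),\qquad \delta=\delta_S+\tau v+O(\omega)+o(\|\delta\|)$$

for some $\delta_S\in S$ and $\tau\in R$.

From $r_k=H\delta+A(x^k)(\pi(x^k)-\pi^*)+o(\|\delta\|)$ we get $Z^TH\delta=O(\sqrt{\rho_k})+o(\|\delta\|)$. Thus $\delta_S=O(\sqrt\omega)+o(\|\delta\|)$, and

$$\|\delta\|^2\le C(\tau^2+\omega),\qquad 0<\mathcal E_k\le\tfrac12\tau^2v^THv+O(\omega)+o(\|\delta\|^2).$$

It follows that $\|\delta\|^2\le C\omega$ and $\mathcal E_k\le C\omega$.

Now $A(x^k)(z^k-\pi^*)=-d^k+O(\|\delta\|)$, and $z_j^k=O(\sqrt{\rho_k})$ for $j\notin J$. Linear independence gives $|z_i^k|\le C\sqrt\omega$. By Lemma 5.2 and (2.4), $\rho_k\le C(\mathcal E_k-\mathcal E_{k+1})$. Therefore

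$$|z_i^k|\le C\rho_k\,\omega^{1/2-p}\le C(\mathcal E_k-\mathcal E_{k+1})\,\mathcal E_k^{1/2-p}\le C\int_{\mathcal E_{k+1}}^{\mathcal E_k}t^{1/2-p}\,dt .$$

Since $p<3/2$, we get $\sum_k|z_i^k|<\infty$. By (2.5), $\varphi(s_i(x^k))$ is then bounded, which contradicts $s_i(x^k)\to0$. □

## 6 Examples

**Example 6.1 (Degenerate polytopes).** Let $L_2=\emptyset$, let the constraints be affine with a bounded feasible set and a Slater point $\hat x$, and let $f_0$ be analytic.

CR holds everywhere. So does MF, because $g_j^T(\hat x-x)<0$ whenever $f_j(x)\ge0$. The iterates lie in the bounded set $\{x:f_j(x)\le t_0,\ j\in L\}$. Hence every run becomes strictly feasible, has finite length and converges to a KKT point. Apart from the exceptions in Theorem 5.4, the limit satisfies (5.8).

No nondegeneracy is needed. For instance, each edge of $\{x\in R^4:\|x\|_1\le1\}$ lies in four facets whose normals have rank three, so the independence assumption of [12] fails there.

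**Example 6.2 (The saddle of [18]).** Consider

$$\min\ -x_1x_2e^{-x_1^2-x_2^2}+\tfrac12x_2^2\quad\text{s.t.}\quad x_1+x_2\le0 .$$

For each constant step in $(0,2/3)$, projected gradient descent converges to the origin from a set of positive measure [18, Theorem 3.2]. The multiplier at the origin is zero. The Hessian form takes the value $3$ at $(1,-1)^T\in S$ and the value $-1$ at the critical direction $(-1,-1)^T$. By Theorem 5.5, Algorithm B with $p<3/2$ does not converge to the origin from any start.

**Example 6.3 (CR cannot simply be omitted).** Minimize $x_2$ subject to $x_1^2-x_2\le0$ and $-x_1^2-x_2\le0$. MF holds everywhere, the feasible level sets are compact, and the origin is the only KKT point. By Theorem 3.4, every strictly feasible start leads to the origin. However, (5.8) fails for the multiplier $(0,1)^T$. So Theorem 5.4, as stated for every multiplier, is false under MF alone.
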